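# Sharp Volume and Probability Bounds for the Solvability of Nonconvex Mixed Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider mixed variational inequalities in $\mathbb R^n$ whose function is only lower semicontinuous, and we measure the set of loads (constant vectors added to the operator) for which an exact solution exists. If the operator is continuous and monotone, or linear and copositive on the feasible set, this set has at least the volume of the set of loads satisfying the usual asymptotic positivity condition. For a compact convex feasible set, an isotropic Gaussian load and $L$-Lipschitz operators that are monotone, affine or gradients, we determine the infimum of the probability of solvability exactly. For arbitrary $L$-Lipschitz operators the bound holds with $2L$ in place of $L$, and with $L$ itself to first order as the variance grows. For skew-symmetric operators we obtain a sharp bound that involves only the variance and one circumradius. An example shows that Hölder continuity cannot replace Lipschitz continuity.

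**Keywords** Mixed variational inequalities · Nonconvex functions · Asymptotic analysis · Random perturbations · Equilibrium problems

**Mathematics Subject Classification** 49J40 · 90C26 · 90C33

## 1 Introduction

Mixed variational inequalities describe equilibria in unilateral mechanics, electrical circuits and markets (see [1–3]). Their data are a closed convex set $K$, an operator $T$, a function $h$ and a vector $a$, which we call the *load*. When $T$ is continuous and $h$ is convex and lower semicontinuous (lsc), a solution exists on every compact $K$, and unbounded sets are handled with asymptotic cones and functions (see [2,4,5]).

Without convexity, even compactness is not enough. Iusem and Lara [6] observe that there is no solution for $T=I$, $h=-\|\cdot\|^2$ and $a=0$ on the unit ball. Their theory of noncoercive nonconvex problems therefore rests on Wang's *mixed variational inequality property* (MVIP) [7], which postulates a solution on every compact convex subset of $K$. They name quasiconvex functions as the next case to be treated. Later work on this and related problems also relies on generalized convexity or monotonicity (see [8–10]). This leaves the question of what remains true for an arbitrary lsc function.

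We address that question by measuring the set $\Sigma$ of loads for which a solution exists. Neither the MVIP nor any convexity of $h$ is assumed.

- Let $\Omega$ be the set of loads with $h^\infty(u)+\langle a,u\rangle>0$ for all $u\ne0$. If $T$ is continuous and monotone, or linear and $K$-copositive, then $\operatorname{vol}\Sigma\ge\operatorname{vol}\Omega$. Equality can occur (Theorems 3.1 and 3.5).

- If $T$ is Lipschitz and $h\ge-c(1+\|\cdot\|)$, the unsolvable loads have density zero at infinity in the dual cone of $K^\infty$ (Theorem 3.3).

- Let $K$ be compact, let $a$ be Gaussian with covariance $\sigma^2I$, and let $\varphi$ be the standard Gaussian density. Then
$$\inf_{T,\,h}\ \mathbb P(a\in\Sigma)=\int_{\mathbb R^n}\min_{x\in K}\varphi\Big(z+\frac L\sigma x\Big)\,dz,$$
where $T$ ranges over the $L$-Lipschitz operators that are monotone, affine or gradients. On a polytope the infimum is attained by a multiple of the identity and a concave quadratic, as in the counterexample above. Over all $L$-Lipschitz operators, the worst probability of failure is $w(K)L/\sigma$ to first order in $L/\sigma$, where $w(K)$ is the Gaussian width (Theorem 3.4).

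- In the same setting, if $T$ is linear and skew-symmetric, then $\mathbb P(a\in\Sigma)\ge e^{-r^2/(2\sigma^2)}$, where $r$ is the circumradius of $T(K)$. This bound is attained, and it does not involve the dimension or the width (Theorem 3.6).

We know of no earlier bounds of this kind for exact solutions. For $T=0$, uniqueness of the minimizer for almost every load is classical [11], and isolation lemmas quantify it for discrete problems [12]. For nonconvex problems and games, results such as [13,14] give approximate solutions. Our method of comparing volumes through the gradient of a convex function comes from the Alexandrov–Bakelman–Pucci estimate [15] and from mass transport [16]. We also use Minty's parametrization of monotone graphs, as in [17].

Section 2 collects notation and facts on asymptotic functions and Gaussian integrals. Section 3 treats general operators, random loads and affine operators in turn, and ends with a comparison with equilibrium problems. Section 4 records what remains open.

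## 2 Preliminaries and Basic Definitions

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $B(x,R)$ for a closed ball, and $\operatorname{vol}$ for Lebesgue measure. For $Y\subset\mathbb R^n$, we put $Y^*:=\{p:\langle p,y\rangle\ge0\ \forall y\in Y\}$. The asymptotic cone of $K$ is $K^\infty$.

An operator $T$ is *monotone* on $K$ if $\langle T(x)-T(y),x-y\rangle\ge0$ for all $x,y\in K$. A matrix $A$ is *$K$-copositive* if $\langle Ax,x\rangle\ge0$ on $K$. We call $T$ a *gradient* if $T=\nabla f$ on $K$ for some $C^1$ function $f$ defined near $K$.

Let $h:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper and lsc, with asymptotic function $h^\infty(u):=\liminf_{t\to+\infty,\,u'\to u}h(tu')/t$. Define
$$\Omega(h):=\{p:\ h^\infty(u)+\langle p,u\rangle>0\ \ \forall\,u\neq0\},$$
$$v(p):=\inf\,(h+\langle p,\cdot\rangle),\qquad M(p):=\operatorname{argmin}\,(h+\langle p,\cdot\rangle).$$
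By [18, Theorem 3.26], $p\in\Omega(h)$ if and only if $h+\langle p,\cdot\rangle\ge\delta\|\cdot\|-c$ for some $\delta>0$ and $c\in\mathbb R$. Hence $\Omega(h)$ is open and convex, $M(p)\neq\emptyset$ on it, and $\Omega(h)=\mathbb R^n$ when $\operatorname{dom}h$ is bounded.

The function $v$ is concave, and each point of $M(p)$ is a supergradient of $v$ at $p$. Let $\Omega_1(h)$ be the Borel set of points of $\Omega(h)$ where $v$ is differentiable. By [11, Theorem 25.5], it has full measure in $\Omega(h)$, and $x(p):=\nabla v(p)$ is continuous on it. Moreover,
$$M(p)=\{x(p)\},\qquad\forall\,p\in\Omega_1(h).\tag{1}$$

Let $Z$ be a standard Gaussian vector in $\mathbb R^n$, with density $\varphi$. For a nonempty compact set $Y$, let $r(Y)$ be the least radius of a ball containing $Y$, and put
$$w(Y):=\mathbb E\max_{y\in Y}\langle Z,y\rangle,$$
$$m(Y):=\int\min_{y\in Y}\varphi(z+y)\,dz=\mathbb E\min_{y\in Y}e^{-\langle Z,y\rangle-\|y\|^2/2}.\tag{2}$$
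All three quantities are invariant under translations of $Y$.

Part (c) below is a Gaussian average of the Kneser–Poulsen inequality for intersections of balls (see [19]), and its analogue with a maximum appears in [20]. We claim no novelty for it, and include a proof by Slepian–Kahane interpolation [21].

**Proposition 2.1** *Let $Y\subset\mathbb R^n$ be nonempty and compact. Then:*

(a) $m(Y)\ge\exp\big(-w(Y)-r(Y)^2/2\big)$.

(b) $m(tY)=1-t\,w(Y)+O(t^2)$ *as* $t\downarrow0$.

(c) *If $Y'$ is the image of $Y$ under a $1$-Lipschitz map, then $m(Y')\ge m(Y)$.*

*Proof* For (a), translate $Y$ into $B(0,r(Y))$ and apply Jensen's inequality to (2). For (b), expand the exponential in (2).

For (c), monotone convergence reduces the claim to $Y=\{y_1,\dots,y_k\}$, with images $y_i'$. Given $\beta>0$, let $f(s):=(\sum_i s_i^{-\beta})^{-1/\beta}$ on $]0,+\infty[^k$. Then $\partial_{ij}f\ge0$ for $i\ne j$. Since $f$ is homogeneous of degree one, $\sum_js_j\partial_{ij}f(s)=0$.

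Let $Z'$ be an independent copy of $Z$. For $\theta\in[0,1]$ put
$$X_i:=\sqrt{1-\theta}\,\langle Z,y_i\rangle+\sqrt\theta\,\langle Z',y_i'\rangle,\qquad W_i:=e^{-X_i-\mathbb EX_i^2/2},$$
and $c_{ij}:=\mathbb E[W_iW_j\,\partial_{ij}f(W)]$. The matrix $(c_{ij})$ is symmetric, has zero row sums, and is nonnegative off the diagonal. The quantities $W_i\partial_if(W)$ and $W_iW_j\partial_{ij}f(W)$ are bounded by a constant times $W_1$, so Gaussian integration by parts applies and gives
$$\begin{aligned}\frac{d}{d\theta}\mathbb Ef(W)&=\frac12\sum_{i,j}c_{ij}\big(\langle y_i',y_j'\rangle-\langle y_i,y_j\rangle\big)\\&=\frac14\sum_{i\neq j}c_{ij}\big(\|y_i-y_j\|^2-\|y_i'-y_j'\|^2\big)\ge0.\end{aligned}$$
Compare $\theta=0$ with $\theta=1$ and let $\beta\to+\infty$, so that $f(s)\to\min_is_i$. □

## 3 Mixed Variational Inequalities

From now on, $K\subset\mathbb R^n$ is nonempty, closed and convex, $T:K\to\mathbb R^n$ is continuous, and $h$ is proper and lsc with $\operatorname{dom}h\subset K$. A function given only on $K$ is extended by $+\infty$. Since $\operatorname{dom}h$ need not be convex, discrete constraints are allowed. For a load $a\in\mathbb R^n$, the problem is
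$$\text{find }\bar x\in\operatorname{dom}h:\quad\langle T(\bar x)+a,y-\bar x\rangle+h(y)-h(\bar x)\ge0,\qquad\forall\,y\in K.\tag{3}$$
Let $\Sigma(T;h)$ be the set of loads for which (3) has a solution. A point $x$ solves (3) exactly when $x\in M(a+T(x))$. Therefore
$$\Sigma(T;h)=\{p-T(x):\ p\in\mathbb R^n,\ x\in M(p)\}.\tag{4}$$
The graph of $M$ is closed, so this set is $\sigma$-compact and hence measurable.

The next observation lets us move a convex term from the function to the operator.

**Lemma 3.1** *Let $G:K\to\mathbb R$ and $g:K\to\mathbb R^n$ be continuous, with $G(y)-G(x)\ge\langle g(x),y-x\rangle$ for all $x,y\in K$. Then every solution of (3) for the pair $(T+g,h-G)$ is a solution for $(T,h)$ with the same load.*

*Proof* Add $G(y)-G(\bar x)-\langle g(\bar x),y-\bar x\rangle\ge0$ to the inequality for $(T+g,h-G)$. □

### 3.1 The General Case

Our first result needs no boundedness of $K$ and no coercivity of $T$.

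**Theorem 3.1** *Let $T$ be monotone on $K$, and put $F(p):=p-T(x(p))$ for $p\in\Omega_1(h)$. Then:*

(a) *For the load $F(p)$, the unique solution of (3) is $x(p)$.*

(b) $\operatorname{vol}F(E)\ge\operatorname{vol}E$ *for every compact $E\subset\Omega_1(h)$.*

(c) *For every Borel function $\rho\ge0$,*
$$\int_{\Sigma(T;h)}\rho(a)\,da\ \ge\ \int_{\Omega_1(h)}\rho\big(p-T(x(p))\big)\,dp.\tag{5}$$

*In particular,* $\operatorname{vol}\Sigma(T;h)\ge\operatorname{vol}\Omega(h)$.

*Proof* Let $X\subset\operatorname{dom}h$. Suppose that $x$ is the only minimizer of $h+\langle p,\cdot\rangle$ over $X$, and that $y$ minimizes $h+\langle q,\cdot\rangle$ over $X$. Then
$$p-T(x)=q-T(y)\ \Longrightarrow\ x=y\ \text{ and }\ p=q.\tag{6}$$
Indeed, if $x\ne y$, adding the two minimality inequalities gives $\langle p-q,x-y\rangle<0$. Since $p-q=T(x)-T(y)$, this contradicts monotonicity.

(a) By (1), $x(p)$ solves (3) for $a=F(p)$. If $y$ is any solution, apply (6) with $X=\operatorname{dom}h$ and $q=a+T(y)$.

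(b) Let $(p_i)$ be dense in $E$ and put $X_j:=\{x(p_1),\dots,x(p_j)\}$. Let $v_j(p)$ be the minimum of $h+\langle p,\cdot\rangle$ over $X_j$, and let $x_j(p)$ be the first listed point attaining it. The functions $v_j$ are equi-Lipschitz because $x(E)$ is compact, and $v_j(p_i)=v(p_i)$ for $i\le j$. Hence $v_j\to v$ uniformly on $E$.

It follows that $x_j(\cdot)\to x(\cdot)$ uniformly on $E$. To see this, suppose that along a subsequence $q_j\to q$ in $E$ and $x_j(q_j)\to y$. Lower semicontinuity gives $h(y)+\langle q,y\rangle\le v(q)$. Thus $y=x(q)=\lim x(q_j)$ by (1), and compactness yields the uniform convergence.

Outside finitely many hyperplanes, $x_j(p)$ is the only minimizer over $X_j$. There the map $F_j(p):=p-T(x_j(p))$ is injective by (6), and it is a translation on each of finitely many Borel pieces. Consequently $\operatorname{vol}F_j(E)=\operatorname{vol}E$.

For each $\varepsilon>0$ and all large $j$, we have $F_j(E)\subset F(E)+B(0,\varepsilon)$. Since $F(E)$ is compact, letting $\varepsilon\downarrow0$ proves (b).

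(c) Let $Y$ be a Borel set. By (a), (b) and inner regularity, $\operatorname{vol}(Y\cap\Sigma(T;h))\ge\operatorname{vol}F^{-1}(Y)$. Apply this to $Y=\{\rho>s\}$ and integrate over $s>0$. □

**Corollary 3.1** *Let $K$ be compact, let $T+\lambda I$ be monotone on $K$ for some $\lambda\ge0$, and put $r:=r((T+\lambda I)(K))$. Then, for all $b\in\mathbb R^n$ and $R>r$,*
$$\operatorname{vol}\big(\Sigma(T;h)\cap B(b,R)\big)\ge(1-r/R)^n\operatorname{vol}B(b,R).$$

*Proof* By Lemma 3.1 with $G=\lambda\|\cdot\|^2/2$, we may assume that $\lambda=0$. If $T(K)\subset B(c,r)$, then $F$ maps almost all of $B(b+c,R-r)$ into $B(b,R)$. Now use (5). □

The volume inequality of Theorem 3.1 cannot be improved, and on $\mathbb R^n$ it characterizes monotonicity.

**Example 3.1** Let $K=\mathbb R^n$.

(i) Take a finite sublinear function $s$ and $h:=s+\sqrt{\|\cdot\|}$, so that $h^\infty=s$. On the convex set $C:=\{p:s+\langle p,\cdot\rangle\ge0\}$ we have $M(p)=\{0\}$, and elsewhere $M(p)=\emptyset$. Thus $\Sigma(T;h)=C-T(0)$ and $\Omega(h)=\operatorname{int}C$ have equal volumes, for every $T$.

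(ii) Suppose that $e:=T(x_1)-T(x_2)$ satisfies $\langle e,x_1-x_2\rangle<0$. Take $R>\|e\|$, $d:=\operatorname{dist}(\cdot,\{x_1,x_2\})$ and $h:=Rd+\sqrt d$. Then $\Omega(h)=\operatorname{int}B(0,R)$ and
$$\Sigma(T;h)=(C_1-T(x_1))\cup(C_2-T(x_2)),$$
where $C_1:=\{p\in B(0,R):\langle p,x_1-x_2\rangle\le0\}$ and $C_2:=-C_1$. The points $e/2\in\operatorname{int}C_1$ and $-e/2\in\operatorname{int}C_2$ have the same translate. Hence $\operatorname{vol}\Sigma(T;h)<\operatorname{vol}\Omega(h)$.

We turn to nonmonotone operators. Suppose that $h$ has an affine minorant, and let $\bar h$ be its closed convex hull. The convex theory applies to $\Sigma(T;\bar h)$, and $\Sigma(T;\bar h)\setminus\Sigma(T;h)$ consists of the loads lost through nonconvexity. For each fixed $h$, a multiple of the identity loses the most.

**Theorem 3.2** *Let $T$ be $L$-Lipschitz on $K$, with $L>0$, and let $h$ have an affine minorant. Then*
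$$\operatorname{vol}\big(\Sigma(T;\bar h)\setminus\Sigma(T;h)\big)\le\operatorname{vol}\big(\mathbb R^n\setminus\Sigma(LI;h)\big),$$
*with equality for $T=LI$.*

*Proof* For $b\in\mathbb R^n$, let $\xi(b)\in K$ be the minimizer of $\bar h+\langle b,\cdot\rangle+L\|\cdot\|^2/2$, and define
$$\Psi(b):=b+L\xi(b)-T(\xi(b)).\tag{7}$$
A point $x$ minimizes $\bar h+\langle p,\cdot\rangle$ if and only if $x=\xi(p-Lx)$. So (4) gives $\Psi(\mathbb R^n)=\Sigma(T;\bar h)$. For $T=LI$ this set is $\mathbb R^n$, which proves the equality case.

Next, $M(p)$ consists of the minimizers of $\bar h+\langle p,\cdot\rangle$ at which $h=\bar h$. Hence
$$U:=\mathbb R^n\setminus\Sigma(LI;h)=\{b:\ h(\xi(b))>\bar h(\xi(b))\},$$
and $\Sigma(T;\bar h)\setminus\Sigma(T;h)\subset\Psi(U)$.

The map $\xi$ is $(1/L)$-Lipschitz and is the gradient of a concave function. For almost every $b$, both $\xi$ and $T\circ\xi$ are differentiable at $b$. At such a point, $D\xi(b)$ has an orthonormal basis of eigenvectors $e_i$ with eigenvalues $-\theta_i/L$, where $\theta_i\in[0,1]$. Since $T$ is $L$-Lipschitz, $\|D(T\circ\xi)(b)e_i\|\le\theta_i$. Therefore
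$$\|D\Psi(b)e_i\|\le(1-\theta_i)+\theta_i=1.$$
Hadamard's inequality gives $|\det D\Psi|\le1$ almost everywhere. By the area formula for Lipschitz maps, every Borel function $\rho\ge0$ satisfies
$$\int_{\Sigma(T;\bar h)\setminus\Sigma(T;h)}\rho(a)\,da\le\int_U\rho(\Psi(b))\,db.\tag{8}$$
Take $\rho\equiv1$. □

For large loads on unbounded sets, what matters is where $h$ grows at most quadratically. Let $Q(h)$ be the set of limits of $x_j/\|x_j\|$ over sequences with $\|x_j\|\to+\infty$ and $\sup_jh(x_j)/\|x_j\|^2<+\infty$. Then $Q(h)\subset K^\infty$, so $(K^\infty)^*\subset Q(h)^*$. In particular, $Q(h)^*$ has interior points if $K$ contains no line. It is all of $\mathbb R^n$ if $h$ grows superquadratically.

**Theorem 3.3** *Let $T$ be Lipschitz on $K$, and suppose that $h\ge-c(1+\|\cdot\|)$ for some $c>0$. Then*
$$\operatorname{vol}\big((Q(h)^*\cap B(0,R))\setminus\Sigma(T;h)\big)=o(R^n)\qquad\text{as }R\to+\infty.$$

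*Proof* Let $L>0$ be a Lipschitz constant of $T$. Fix $x_0\in\operatorname{dom}h$ and $\varepsilon\in\,]0,1/2[$, and put
$$\eta:=\varepsilon/(2L),\qquad D:=\{p\in B(0,2):\ B(p,\varepsilon)\subset Q(h)^*\}.$$
Then $\langle p,u\rangle\ge\varepsilon$ for all $p\in D$ and $u\in Q(h)$. We claim that, for all large $R$,
$$h(x)+\langle Rp,x\rangle>h(x_0)+\langle Rp,x_0\rangle\qquad\text{whenever }p\in D,\ \|x\|\ge\eta R.\tag{9}$$
Otherwise (9) fails for some $R_j\to+\infty$, $p_j\to p\in D$ and $x_j$ with $x_j/\|x_j\|\to u$. Since $R_j\le\|x_j\|/\eta$, the quotients $h(x_j)/\|x_j\|^2$ are bounded above, so $u\in Q(h)$. Dividing the reversed inequality by $R_j\|x_j\|$ and using the lower bound on $h$ gives $\langle p,u\rangle\le0$. This contradiction proves (9).

For large $R$, the set $K_R:=K\cap B(0,\eta R)$ contains $x_0$, and on it $\|T(x)\|\le\varepsilon R$ and $\|T(x)+Lx\|\le2\varepsilon R$. The operator $T+LI$ is monotone. By Corollary 3.1, the problem restricted to $K_R$ is solvable for all $a\in B(0,R)$ outside a set of relative volume at most $1-(1-2\varepsilon)^n$.

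Let $\bar x$ solve the restricted problem for a load $a\in B(0,R)$ with $B(a,2\varepsilon R)\subset Q(h)^*$. Then $a+T(\bar x)\in RD$, so $\bar x$ solves (3) by (9).

The remaining loads of $Q(h)^*\cap B(0,R)$ lie within $2\varepsilon R$ of the boundary of the convex cone $Q(h)^*$. Their relative volume does not depend on $R$ and tends to zero with $\varepsilon$. Let $R\to+\infty$ and then $\varepsilon\downarrow0$. □

The next example shows the role of the quadratic threshold and of the Lipschitz assumption.

**Example 3.2** (i) Let $K=\mathbb R$, $T(x)=x$ and $h(x)=x^2/2+\operatorname{dist}(x,\mathbb Z)$. Then $M(p)$ consists of the integers nearest to $-p$. Thus $\Sigma(T;h)=2\mathbb Z+[-\frac12,\frac12]$, which has density $1/2$.

(ii) Put $\ell_k:=1/(k\ln^3(k+1))$, $t_0:=0$, $t_k:=t_{k-1}+2\ell_k$, $\tau:=\lim t_k$ and $K:=[-\tau,\tau]$. On $[t_{k-1},t_k]$, let $T$ vanish at the endpoints, equal $-1/k$ at the midpoint, and be affine on each half. Set $T(\tau)=0$ and extend $T$ as an odd function. For every $\alpha<1$ the sequence $k^{-1}\ell_k^{-\alpha}$ is bounded, so $T$ is $\alpha$-Hölder.

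Let $H_0:=0$ and $H_k:=\sum_{i\le k}1/i$. Define an odd function $s$ by $s=H_{k-1}-T$ on the first half of $[t_{k-1},t_k]$ and $s=H_k$ on the second half. It is continuous, nondecreasing and integrable on $]-\tau,\tau[$, and it tends to $\pm\infty$ at $\pm\tau$. Let $E$ consist of the closed first halves, their reflections and $\pm\tau$, and put
$$h(x):=\int_0^xs(y)\,dy+\operatorname{dist}(x,E),\qquad x\in K.$$
This function is continuous on $K$. The integral term is convex and is affine on each gap of $E$, so it equals $\bar h$. Hence $x\in M(p)$ exactly when $x\in E\setminus\{\pm\tau\}$ and $p=-s(x)$. By (4),
$$\Sigma(T;h)=\{\pm H_k:\ k\ge0\}.$$
Thus only countably many loads are solvable, although $K$ is compact.

### 3.2 Random Loads

Fix $a_0\in\mathbb R^n$ and $\sigma>0$. Let $\rho_\sigma$ be the density of $a_0+\sigma Z$, and put
$$\Pi(T;h):=\mathbb P\big(a_0+\sigma Z\in\Sigma(T;h)\big).$$
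Our main result identifies the worst case.

**Theorem 3.4** *Let $K$ be compact, let $L>0$ and put $t:=L/\sigma$.*

(a) *If $T$ is $L$-Lipschitz on $K$ and is monotone, affine or a gradient, then for every $h$,*
$$\Pi(T;h)\ge m(tK)\ge\exp\big(-t\,w(K)-t^2r(K)^2/2\big).\tag{10}$$

(b) *The infimum of $\Pi(LI;h)$ over Lipschitz functions $h:K\to\mathbb R$ equals $m(tK)$. If $K$ is a polytope, it is attained at $h(x)=-L\|x\|^2/2-\langle a_0,x\rangle$.*

(c) *For every $L$-Lipschitz $T$ and every $h$, we have $\Pi(T;h)\ge m(2tK)$. Moreover, with the supremum taken over all such pairs,*
$$\sup_{T,\,h}\big(1-\Pi(T;h)\big)=t\,w(K)+O(t^{3/2})\qquad\text{as }t\downarrow0,\tag{11}$$
*where the implied constant depends only on $n$ and $K$.*

*Proof* (a) The second inequality is Proposition 2.1(a). Suppose first that $T$ is monotone. The set $-T(K)/\sigma$ is a $1$-Lipschitz image of $tK$. Hence (5) and Proposition 2.1(c) give
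$$\Pi(T;h)\ge\int\min_{x\in K}\rho_\sigma(p-T(x))\,dp=m(-T(K)/\sigma)\ge m(tK).$$
In the other two cases it suffices to find $G$ and $g$ as in Lemma 3.1 for which $T+g$ is monotone and still $L$-Lipschitz.

If $T=\nabla f$, take $G:=L\|\cdot\|^2/4-f/2$. Its gradient $g=(LI-T)/2$ is monotone on $K$, so $G$ is convex on $K$. The operator $T+g=(LI+T)/2$ is monotone and $L$-Lipschitz.

Let $T(x)=Ax+b$. After composing $T$ with the projection onto the affine hull of $K$, we may assume that $\|A\|\le L$. Write $A=S+N$, with $S$ symmetric and $N$ skew-symmetric. Then
$$S^2+N^\top N=\tfrac12(A^\top A+AA^\top)\preceq L^2I.$$
Put $S':=(L^2I-N^\top N)^{1/2}$. The matrix square root is operator monotone, so $S\preceq(S^2)^{1/2}\preceq S'$. Since $S'$ is a function of $N^2$, it commutes with $N$, and
$$(S'+N)^\top(S'+N)=S'^2+N^\top N=L^2I.$$
Take $G(x):=\langle(S'-S)x,x\rangle/2$ and $g:=\nabla G$. The linear part of $T+g$ is $S'+N$, which is monotone and has norm $L$.

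(b) Let $h_0(x):=-L\|x\|^2/2-\langle a_0,x\rangle$, and suppose that $K$ is a polytope. We have
$$\|p-a_0-Lx\|^2=\|p-a_0\|^2-2L\big(h_0(x)+\langle p,x\rangle\big).$$
So, for $h=h_0$ on $K$, the set $M(p)$ consists of the points $x\in K$ that minimize $\rho_\sigma(p-Lx)$. All of them are vertices.

The cells $C_x:=\{p:x\in M(p)\}$, indexed by the vertices, cover $\mathbb R^n$ and overlap in null sets. By (4), $\Sigma(LI;h)=\bigcup_x(C_x-Lx)$. Hence
$$\Pi(LI;h)\le\sum_x\int_{C_x}\rho_\sigma(p-Lx)\,dp=m(tK),$$
and (a) gives equality.

For general $K$, take a polytope $D\subset K$ and put $h_j:=h_0+j\operatorname{dist}(\cdot,D)$ on $K$. Once $j$ exceeds the Lipschitz constant of $h_0+\langle p,\cdot\rangle$ on $K$, the minimizers of $h_j+\langle p,\cdot\rangle$ are those of $h_0+\langle p,\cdot\rangle$ over $D$. Thus, in any fixed ball and for large $j$, the solvable loads are those of the problem on $D$. It follows that $\Pi(LI;h_j)\to m(tD)$. Finally, $m(tD)\downarrow m(tK)$ along an increasing sequence of polytopes whose union is dense in $K$.

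(c) The operator $T+LI$ is monotone and $2L$-Lipschitz, so the first claim follows from (a) and Lemma 3.1. The lower estimate in (11) follows from (b) and Proposition 2.1(b).

For the upper estimate, let $\Psi$ and $U$ be as in the proof of Theorem 3.2. Fix $x_0\in K$, and put $c:=Lx_0-T(x_0)$ and $d:=\operatorname{diam}K$. By (7), $\|\Psi(b)-b-c\|\le2Ld$ for all $b$. Brouwer's theorem then shows that $\Psi$ is onto, that is, $\Sigma(T;\bar h)=\mathbb R^n$.

Let $\mathcal E$ be the event $a_0-c+\sigma Z\in U$. Part (a), applied to $LI$ with mean $a_0-c$, gives $\mathbb P(\mathcal E)\le t\,w(K)+O(t^2)$. Apply (8) to $\rho_\sigma$, substitute $b=a_0-c+\sigma z$, and use $\varphi(z+u)\le\varphi(z)e^{\|u\|\|z\|}$. Together with the Cauchy–Schwarz inequality, this yields
$$\begin{aligned}1-\Pi(T;h)&\le\mathbb E\big[\mathbf 1_{\mathcal E}\,e^{2td\|Z\|}\big]\\&\le\mathbb P(\mathcal E)+\mathbb P(\mathcal E)^{1/2}\Big(\mathbb E\big(e^{2td\|Z\|}-1\big)^2\Big)^{1/2}.\end{aligned}$$
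The last term is $O(t^{3/2})$, uniformly in $T$, $h$ and $a_0$. □

**Remark 3.1** (i) The dimension does not appear explicitly in (10).

(ii) For monotone $T$, Theorem 3.1(a) shows that (10) also bounds the probability that (3) has exactly one solution.

(iii) In Example 3.2(ii), $T$ is a gradient and is Hölder of every order less than one. Nevertheless $\Pi(T;h)=0$ for all $a_0$ and $\sigma$.

### 3.3 Affine Operators

Let $T(x)=Ax$, the constant term being part of the load. The volume inequality of Theorem 3.1 remains true under the copositivity assumption of [6].

**Theorem 3.5** *If $A$ is $K$-copositive, then $\operatorname{vol}\Sigma(A;h)\ge\operatorname{vol}\Omega(h)$.*

*Proof* If $K=\mathbb R^n$, then $A$ is monotone and Theorem 3.1 applies. We may therefore assume that $K\ne\mathbb R^n$ and $\Omega(h)\neq\emptyset$. We show that $\Sigma(A;h)$ then has infinite volume. Let $V:=K^\infty\cap(-K^\infty)$, and let $\pi$ be the orthogonal projection onto $V^\perp\ne\{0\}$.

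Write $q(x):=\langle Ax,x\rangle$, and let $S$ be the symmetric part of $A$. For $x\in K$ and $u\in V$, we have $q(x+su)\ge0$ for all $s\in\mathbb R$. Thus $q\ge0$ on $V$, and $q(u)=0$ with $u\in V$ implies $Su\perp K$. Hence there is $\lambda\ge0$ such that
$$\langle Su,y\rangle^2\le\lambda\,q(u)\|y\|^2,\qquad\forall\,u\in V,\ y\in\operatorname{span}K.$$
Expanding $q(u+y)$ and increasing $\lambda$ by $\|S\|$, we get $q(x)\ge-\lambda\|\pi x\|^2$ on $\operatorname{span}K$. So $A+\lambda\pi$ is monotone on $K$.

The closed convex set $\pi K$ contains no line. Hence there are $d\in V^\perp\setminus\{0\}$ and $\delta,c>0$ with $\langle d,x\rangle\ge\delta\|\pi x\|-c$ on $K$. Fix $x_0\in\operatorname{dom}h$ and a closed ball $B\subset\Omega(h)$ of positive radius. Consider vectors
$$p'=p_0+sd+y,\qquad p_0\in B,\quad s\ge1,\quad y\in V^\perp,\quad\|y\|\le\delta s/2.\tag{12}$$
Since $v$ is bounded on $B$, there is a constant $c_1$, independent of $p'$, such that
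$$h(x)+\langle p',x\rangle\ge s\big(\delta\|\pi x\|/2-c_1\big)\ \text{ on }K,\qquad h(x_0)+\langle p',x_0\rangle\le c_1s.$$
Put $R:=4c_1/\delta$ and $K':=\{x\in K:\|\pi x\|\le R\}$. Then $x_0\in K'$, and every minimizer of $h+\langle p',\cdot\rangle$ over $K'$ is a minimizer over $K$.

Let $h':=h-\lambda\|\pi\cdot\|^2/2$ on $K'$. Because $\pi$ is bounded on $K'$, the set
$$E:=B+\{sd:\ s\ge\max\{1,2\lambda R/\delta\}\}$$
lies in $\Omega(h')$. It has infinite volume.

Apply Theorem 3.1 to $(A+\lambda\pi,h')$ on $K'$. For $p\in E\cap\Omega_1(h')$, let $x$ be the corresponding solution and $a=p-(A+\lambda\pi)x$ its load. By Lemma 3.1, $x$ minimizes $h+\langle a+Ax,\cdot\rangle$ over $K'$. The vector $a+Ax=p-\lambda\pi x$ has the form (12), so $x$ solves (3) on $K$. Theorem 3.1(b), applied to compact subsets of $E\cap\Omega_1(h')$, now gives $\operatorname{vol}\Sigma(A;h)=+\infty$. □

**Remark 3.2** The asymptotic hypothesis of [6, Corollary 3.1] implies that $a-A^\top x_0\in\Omega(h)$ for some $x_0\in K$. That corollary is printed without the MVIP, but the counterexample recalled in Sect. 1 satisfies its hypotheses, so some such assumption is needed. Theorem 3.5 shows what those hypotheses give on their own: a set of solvable loads of positive volume, which need not contain $a$.

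For random loads, the width of $K$ enters only through the positive part of the symmetric part of $A$. The trace estimate in the next proof is familiar from Gaussian smoothing in online learning [22].

**Theorem 3.6** *Let $K$ be compact, and write $A=S+N$ with $S$ symmetric and $N$ skew-symmetric. Let $S_+$ be the positive semidefinite part of $S$. Then, for every $h$,*
$$\Pi(A;h)\ge\exp\left(-\frac{\|S_+\|\,w(K)}{\sigma}-\frac{r\big((S_++N)K\big)^2}{2\sigma^2}\right).$$
*In particular, if $\langle Ax,x\rangle\le0$ for all $x\in\mathbb R^n$, then*
$$\Pi(A;h)\ge\exp\big(-r(NK)^2/(2\sigma^2)\big).\tag{13}$$

*Proof* By Lemma 3.1 with $G(x)=\langle(S_+-S)x,x\rangle/2$, we may assume that $S=S_+$. Choose $c$ with $AK\subset B(c,r(AK))$, and put
$$X:=x(a_0+c+\sigma Z),\qquad u:=(AX-c)/\sigma.$$
Substitute $p=a_0+c+\sigma z$ in (5) and apply Jensen's inequality:
$$\Pi(A;h)\ge\mathbb E\,e^{\langle Z,u\rangle-\|u\|^2/2}\ge\exp\left(\frac{\mathbb E\langle Z,AX\rangle}\sigma-\frac{r(AK)^2}{2\sigma^2}\right).$$

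The function $v$ is concave and Lipschitz. So $v_\sigma(p):=\mathbb E\,v(p+\sigma Z)$ is smooth and concave, and integration by parts gives
$$\Theta:=-\mathbb E[XZ^\top]=-\sigma\nabla^2v_\sigma(a_0+c).$$
Thus $\Theta$ is symmetric and positive semidefinite, and $\operatorname{tr}\Theta=\mathbb E\langle-Z,X\rangle\le w(K)$. Since $\operatorname{tr}(N\Theta)=0$, we conclude that
$$\mathbb E\langle Z,AX\rangle=-\operatorname{tr}(S_+\Theta)\ge-\|S_+\|\,w(K).\qquad\square$$

**Example 3.3** Equality can hold in (13) for every $\sigma$. Let $K$ be the unit disc in $\mathbb R^2$, $h=-\|\cdot\|^2$ on $K$, $a_0=0$ and $A=LJ$, where $L>0$ and $J$ is the rotation through a right angle. Then $x\in M(p)$ exactly when $\|x\|=1$ and $p=-sx$ for some $s\ge0$. Hence
$$\Sigma(A;h)=\{-sx-LJx:\ s\ge0,\ \|x\|=1\}=\{a:\ \|a\|\ge L\}.$$
Therefore $\Pi(A;h)=e^{-L^2/(2\sigma^2)}$, and $r(AK)=L$.

### 3.4 A Comparison with Equilibrium Problems

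Problem (3) is the equilibrium problem of the bifunction
$$f_a(x,y):=\langle T(x)+a,y-x\rangle+h(y)-h(x).$$
Existence theorems of Ky Fan type, such as the one from [23] used in [6], require a convexity property of $f_a(x,\cdot)$. Theorems that avoid convexity, such as those in [24], assume cyclic antimonotonicity, which means that the sum of $f_a$ along every finite cycle is nonnegative.

In Example 3.3, $f_a(x,\cdot)$ is strictly concave on a disc, so it is never quasiconvex. Cyclic antimonotonicity does not depend on $a$ and would make every load solvable, so it fails too. Yet (13) gives the exact probability of solvability.

In the other direction, our results yield a minimax theorem without convexity.

**Corollary 3.2** *Let $X\subset\mathbb R^k$ and $Y\subset\mathbb R^l$ be nonempty and compact, let $f_1:X\to\mathbb R$ and $f_2:Y\to\mathbb R$ be lsc, and let $C\in\mathbb R^{l\times k}$. If $(a_1,a_2)$ is Gaussian with covariance $\sigma^2I$, then*
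$$\Lambda(x,y):=f_1(x)+\langle Cx,y\rangle-f_2(y)+\langle a_1,x\rangle-\langle a_2,y\rangle$$
*has a saddle point on $X\times Y$ (minimum in $x$, maximum in $y$) with probability at least*
$$\exp\left(-\frac{r(CX)^2+r(C^\top Y)^2}{2\sigma^2}\right).$$

*Proof* Take $K:=\operatorname{conv}(X\times Y)$ and the skew-symmetric operator $N(x,y):=(C^\top y,-Cx)$. Let $h(x,y):=f_1(x)+f_2(y)$ on $X\times Y$, and $h:=+\infty$ elsewhere. Then (3) states that $\Lambda(x,\bar y)\ge\Lambda(\bar x,y)$ for all $(x,y)\in X\times Y$. Since $r(NK)^2\le r(CX)^2+r(C^\top Y)^2$, the result follows from (13). □

## 4 Conclusions

For continuous monotone operators and for $K$-copositive matrices, the asymptotic function gives a sharp lower bound on the volume of the solvable loads, with no convexity of the function and no MVIP. On compact convex sets with isotropic Gaussian loads, the worst probability of solvability over monotone, affine or gradient $L$-Lipschitz operators is $m((L/\sigma)K)$. These results cover all lsc quasiconvex functions. They measure the solvable loads, and do not decide whether a prescribed load is solvable.

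For arbitrary $L$-Lipschitz operators we proved the bound with $2L$, and the sharp constant only to first order. We do not know whether (10) holds for all of them.
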